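\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal Distributed Fixed Point Methods\\ with Compressed Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of compressed communication are needed to find the fixed point of an average of $n$ maps. If the average contracts at rate $\rho$, the local maps are $c$-Lipschitz, and the compression has relative variance $\omega$, then
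\[
O\left(\left(\omega+\frac1\rho\left(1+\frac{\ln(1+c/\sqrt n)}{\ln(1+1/\omega)}\right)\right)\ln\frac1\eps\right)
\]
rounds suffice. Earlier bounds for this problem are polynomial in $c$. For $n,c\ge2$, $\rho\le1/2$ and small $\eps$, the same expression with $c$ replaced by $\min\{c,n\}$ is the minimax complexity, up to absolute constants. The lower bound uses only affine contractions, and it applies to all randomized methods, including those with local steps.
\end{abstract}

\section{Introduction}

In federated learning, devices upload large vectors over slow links, so the number and size of these uploads often decide the running time. Many training procedures iterate a map $\cT=\frac1n\sum_i\cT_i$, where only device $i$ can evaluate $\cT_i$. One would like to know how much such an iteration must slow down when every upload is compressed.

Chraibi, Khaled, Kovalev, Richt\'arik, Salim and Tak\'a\v{c}~\cite{source} studied this question under three assumptions: $\cT$ shrinks the squared distance to a point $x^\star$ by a factor $1-\rho$, up to an additive error $B$; the local Lipschitz constants have quadratic mean $c$; and compression is unbiased with relative variance $\omega$. Their main result \cite[Theorem~4]{source} gives linear convergence to a neighbourhood of $x^\star$, which is a single point if $B=0$, in
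\begin{equation}\label{eq:old}
O\left(\left(\omega+\frac1\rho+\frac{\omega c^2}{n\rho^2}\right)\ln\frac1\eps\right)
\end{equation}
rounds. Later methods for variational inequalities are linear in $c/\rho$ when $\cT$ is a global contraction. In this paper we show that the right quantity is
\begin{equation}\label{eq:K}
K(c)\eqdef\omega+\frac1\rho\left(1+\frac{\ln(1+c/\sqrt n)}{\ln(1+1/\omega)}\right).
\end{equation}
The price of large local Lipschitz constants is linear up to $c=\sqrt n$ and logarithmic afterwards.

Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{source}, we give a method that needs $O(K(c)\ln\frac1\eps)$ rounds and compresses every upload (Theorem~\ref{thm:upper}). Its limiting error is at most $2B/\rho$, whatever the value of $\omega$.
\item We prove that $\Omega(K(\min\{c,n\})\ln\frac1\eps)$ rounds are necessary when $n,c\geq2$, $\rho\le\frac12$ and $\eps\le(2n)^{-2}$ (Theorem~\ref{thm:lower}). No linear span condition is imposed on the method.
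\item We show that the lower bound is also attained when $c>n$. This gives the minimax complexity in the whole range above (Theorem~\ref{thm:minimax}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Rounds divided by $\ln\frac1\eps$ & Further conditions\\
\midrule
\cite[Theorem 4]{source} & $\omega+\frac1\rho+\frac{\omega c^2}{n\rho^2}$ & \\[3pt]
MASHA1 \cite{masha} & $\omega+\big(\sqrt\omega+\frac{\omega}{\sqrt n}\big)\frac c\rho$ & (a)\\[3pt]
Optimistic MASHA \cite{omasha} & $n+\frac{\sqrt n\,c}{\rho}$ & (a), permutation compressors\\[3pt]
Theorem~\ref{thm:upper} & $\omega+\frac1\rho+\frac\omega\rho\ln\big(1+\frac c{\sqrt n}\big)$ & \\[3pt]
Theorem~\ref{thm:lower} (lower bound) & $\omega+\frac1\rho+\frac\omega\rho\ln\big(1+\frac{\min\{c,n\}}{\sqrt n}\big)$ & $n\ge2$, $\rho\le\frac12$, $\eps\le(2n)^{-2}$\\
\bottomrule
\end{tabular}
\caption{Bounds up to constants for deterministic $c$-Lipschitz local maps, with $\omega\ge1$ and $c\ge2$. Condition (a): $I-\cT$ is strongly monotone, and some uploads are uncompressed. Permutation compressors have $\omega=n-1$.}
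\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Compressed Iterates.} The subject starts with \cite{gdci,source}, and the variance reduction in \cite{source} follows the shifts of DIANA~\cite{diana}. For gradient steps on convex local losses, Shulgin and Richt\'arik~\cite{shift} removed the quadratic dependence on the condition number. Li et al.~\cite{li} treat biased stochastic operators over a network and obtain sublinear rates.

\textbf{Variational Inequalities.} If $\cT$ is a global contraction, then $I-\cT$ is strongly monotone and the methods of \cite{masha,omasha} apply. Table~\ref{tab} translates their guarantees. For $\omega=n-1$ and $2\le c\le\sqrt n$, the worst-case rate of \cite{omasha} agrees with ours. That method uses a specific family of correlated compressors, and it improves when the local maps are similar. If the local maps are deterministic and nonexpansive, DIANA-SGDA~\cite{sgda} has the factor $\omega+(1+\omega/n)/\rho$, which can be smaller than $K(1)$. A condition such as $c\ge2$ is therefore needed in our lower bound. Our inner loop adapts the anchored variance reduction of \cite{cjst,am}, and our shifts are updated by the multi-step compression of \cite{huang,he0}.

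\textbf{Lower Bounds.} He, Huang and Yuan~\cite{he} prove lower bounds for convex minimization with independent unbiased compressors. Zhou~\cite{zhou} does so for finite-sum monotone inclusions under a mean-square Lipschitz condition. Both assume linear span methods. We use three ideas from elsewhere: alternating between two groups of nodes \cite{as}, reducing adaptive queries to Krylov spaces by rotation invariance \cite{chewi}, and spreading each link of a chain weakly over all components \cite{peng}. The last was developed for nonconvex finite sums. Our maps are affine, so partial knowledge of a link passes to the next link and cannot be suppressed by a threshold. We control its propagation by an orthogonal expansion in a tensor algebra (Lemma~\ref{lem:dist}).

Section~\ref{sec:background} fixes the assumptions and the communication model. Section~\ref{sec:one} collects two facts about a single node. Section~\ref{sec:many} contains the method, the theorems and some examples. The proofs are in the appendix.

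\section{Background}\label{sec:background}

\subsection{Distributed fixed point}

Node $i$ holds a random map $\cT_i(\cdot,s_i):\R^d\to\R^d$, and $s_1,\dots,s_n$ are independent. We write $\cT(x,s)\eqdef\frac1n\sum_i\cT_i(x,s_i)$, and we denote the expectations by $\cT_i(x)$ and $\cT(x)$. The next two assumptions are those of \cite{source}.

\begin{assumption}\label{a:contr}
For some $x^\star\in\R^d$, $\rho\in(0,1)$ and $B\ge0$, and all $x\in\R^d$,
\[\E\sqn{\cT(x,s)-x^\star}\le(1-\rho)\sqn{x-x^\star}+B.\]
\end{assumption}

\begin{assumption}\label{a:lip}
For all $i$ and all $x,y\in\R^d$, we have $\E\sqn{\cT_i(x,s_i)-\cT_i(y,s_i)}\le c_i^2\sqn{x-y}$. We set $c^2\eqdef\frac1n\sum_ic_i^2$.
\end{assumption}

(The constant in Assumption~\ref{a:lip} is printed as $c_i$ in \cite{source}, but is used there as $c_i^2$.) Let $B_0\ge0$ be the least constant for which $\sqn{\cT(x)-x^\star}\le(1-\rho)\sqn{x-x^\star}+B_0$ holds for all $x$. Jensen's inequality gives $B_0\le B$.

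\subsection{Compression operator}

\begin{assumption}\label{a:comp}
For some $\omega>0$, the random map $\cC$ satisfies $\E\,\cC(x)=x$ and $\E\sqn{\cC(x)-x}\le\omega\sqn x$ for all $x\in\R^d$. Each call to $\cC$ uses fresh independent randomness.
\end{assumption}

We use throughout the notation
\[\lambda\eqdef\ln(1+1/\omega),\qquad \chi\eqdef c/\sqrt n,\]
and the inequalities $\omega\le1/\lambda\le1+\omega$.

\subsection{Communication model}

In one \emph{round}, each node chooses a vector and applies $\cC$ to it. The node and the master both see the result. As in \cite{source}, broadcasts from the master are not compressed.

An \emph{$(R,Q)$-method} runs for $R$ rounds. Before each upload, each node may evaluate its own map at $Q$ adaptively chosen points. Every choice made by a node is an arbitrary measurable function of its own evaluations, all compressor outputs from earlier rounds, and a shared random seed. The final answer $\hat x$ is a measurable function of the compressor outputs and the seed.

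Let $\cP(n,\rho,c)$ be the set of problems with deterministic $c$-Lipschitz maps $\cT_i$ that satisfy Assumption~\ref{a:contr} with $B=0$, normalized by $\norm{x^\star}\le1$ and $\norm{\cT_i(0)}\le c$. The \emph{minimax complexity} $R^\star(\eps)$ is the least $R$ with the following property: for some $Q$, in every dimension and for every $\cC$ satisfying Assumption~\ref{a:comp}, some $(R,Q)$-method achieves $\E\sqn{\hat x-x^\star}\le\eps$ on all of $\cP(n,\rho,c)$.

\section{Results in the case $n=1$}\label{sec:one}

The two facts in this section are elementary, and we do not claim them as new. The first shows that a single node needs neither the factor $c^2$ nor the second factor $1/\rho$ in \eqref{eq:old}.

\begin{lemma}\label{lem:one}
Let $n=1$ and let Assumptions~\ref{a:contr} and~\ref{a:comp} hold. The iteration $x^{k+1}=x^k+\frac1{1+\omega}\cC(\cT(x^k,s^k)-x^k)$, with independent samples $s^k$, satisfies
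\[\E\sqn{x^k-x^\star}\le\Big(1-\frac\rho{1+\omega}\Big)^k\sqn{x^0-x^\star}+\frac B\rho.\]
\end{lemma}

With several nodes, the local residuals $\cT_i(x)-x$ can be much larger than their average, and the same iteration fails. The master must then track the local values. It will do so with Algorithm~\ref{alg:rep}, which follows \cite{huang,he0}.

\begin{algorithm}[H]
\caption{Repeated compression $\cC_M(x)$, using $M$ rounds}\label{alg:rep}
\begin{algorithmic}
\State {\bf Initialization}: $v^0=0$
\For{$j=0,\dots,M-1$}
\State Upload $\delta^j=\cC(x-v^j)$. The node and the master set $v^{j+1}=v^j+\frac1{1+\omega}\delta^j$.
\EndFor
\State {\bf Output}: $\cC_M(x)=v^M/(1-e^{-\lambda M})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rep}
The operator $\cC_M$ satisfies Assumption~\ref{a:comp} with the constant $\omega_M\eqdef1/(e^{\lambda M}-1)$.
\end{lemma}

\section{The case $n>1$}\label{sec:many}

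Algorithm~\ref{alg:main} works in epochs. An epoch first updates the shifts $h_i$, so that they become unbiased estimates of $\cT_i(x^k)$. It then takes $L$ relaxed fixed point steps and pulls each of them back towards $x^k$. In the analysis, this pull yields negative multiples of $\sqn{z^t-x^k}$. They absorb both the compression variance and the movement of the targets $\cT_i(x^k)$. The proof of \eqref{eq:old} charges these errors to $\rho\sqn{x^k-x^\star}$, which is where its second factor $1/\rho$ comes from.

\begin{algorithm}[H]
\caption{Anchored Distributed Fixed Point Method with Compressed Iterates}\label{alg:main}
\begin{algorithmic}
\State {\bf Initialization}: $x^0,h_1^0,\dots,h_n^0\in\R^d$ known to the master, integers $M,L,b$, stepsize $\eta$
\For{$k=0,1,2,\dots$}
\State Broadcast $z^0=x^k$. Node $i$ computes the mean $u_i$ of $b$ fresh samples of $\cT_i(x^k,s_i)$.
\State Node $i$ and the master set $h_i^{k+1}=h_i^k+\cC_M(u_i-h_i^k)$. \Comment{$M$ rounds}
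\For{$t=0,\dots,L-1$}
\State Node $i$ draws a fresh $s_i^t$ and uploads $\delta_i^t=\cC\big(\cT_i(z^t,s_i^t)-\cT_i(x^k,s_i^t)\big)$. \Comment{one round}
\State The master computes
\[y^t=(1-\eta)z^t+\frac\eta n\sum_{i=1}^n(h_i^{k+1}+\delta_i^t),\qquad z^{t+1}=\frac{(L-t)y^t+x^k}{L-t+1}.\]
\State Broadcast $z^{t+1}$.
\EndFor
\State $x^{k+1}=\frac1L\sum_{t=1}^Lz^t$
\EndFor
\end{algorithmic}
\end{algorithm}

We choose
\begin{equation}\label{eq:par}
M=\left\lceil\frac{\ln(9+\chi^2)}\lambda\right\rceil,\qquad
(L,\eta)=\begin{cases}\left(1,\ \frac1{100}\right)&\text{if }\chi\ge1,\\[3pt]
\left(M,\ \frac1{100}\min\left\{1,\frac1{M(\rho+\chi)}\right\}\right)&\text{if }\chi<1.\end{cases}
\end{equation}
The number $M$ of repetitions depends on neither $\rho$ nor the target accuracy.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:contr}, \ref{a:lip} and~\ref{a:comp} hold. Run Algorithm~\ref{alg:main} with the parameters \eqref{eq:par} and any $b\ge L$. Set $\tau\eqdef20\eta^2L^2\omega_M$, $\bar B\eqdef B_0+\frac Lb(B-B_0)\le B$, and
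\[\Psi^k\eqdef\sqn{x^k-x^\star}+\frac\tau{n^2}\sum_{i=1}^n\sqn{h_i^k-\cT_i(x^k)}.\]
Then $\tau\chi^2\le\frac18$ and
\begin{equation}\label{eq:rate}
\E\Psi^k\le\left(1-\frac{(L+1)\eta\rho}8\right)^k\Psi^0+\frac{2\bar B}\rho.
\end{equation}
In particular, for $0<\eps\le\frac12$, the method reaches $\E\Psi^k\le\eps\Psi^0+2\bar B/\rho$ within $O(K(c)\ln\frac1\eps)$ rounds, with an absolute implied constant.
\end{theorem}

The factor $K(c)$ is never worse than the one in \eqref{eq:old}, up to a constant. Indeed, concavity gives $\ln(1+\chi)/\lambda\le\max\{1,\omega\chi\}$, and $2\omega\chi/\rho\le\omega+\omega\chi^2/\rho^2$. With $b=L$, a node makes at most $3/2$ evaluations per round on average. For random maps and $L\geq2$, it evaluates one sample at two points, which the method of \cite{source} does not require.

The limiting error $2B/\rho$ is optimal within a factor two under these assumptions. To see this, take $\cT_i(x)=(1-\rho)x$. By convexity, Assumption~\ref{a:contr} holds for both $x^\star$ and $-x^\star$ when $\sqn{x^\star}=B/\rho$, and any output has mean squared error at least $B/\rho$ for one of them. If $B_0=0$, increasing $b$ makes the limiting error arbitrarily small without extra communication.

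We now state the lower bound. The \emph{erasure compressor} returns $(1+\omega)x$ with probability $1/(1+\omega)$ and $0$ otherwise. It satisfies Assumption~\ref{a:comp}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $c\ge2$, $0<\rho\le\frac12$, $\omega>0$ and $0<\eps\le(2n)^{-2}$, and fix $R$ and $Q$. Suppose that in every dimension some $(R,Q)$-method with the erasure compressor achieves $\E\sqn{\hat x-x^\star}\le\eps$ on all problems in $\cP(n,\rho,c)$ for which the maps $\cT_i$ are affine and $\cT$ is $\sqrt{1-\rho}$-Lipschitz. Then
\[R\ge\frac1{1000}\,K(\min\{c,n\})\ln\frac1\eps.\]
\end{theorem}

The cap at $c=n$ in this bound cannot be removed.

\begin{theorem}\label{thm:minimax}
For $n,c,\rho,\omega,\eps$ as in Theorem~\ref{thm:lower}, and with absolute constants,
\[R^\star(\eps)=\Theta\left(K(\min\{c,n\})\ln\frac1\eps\right).\]
For $c\le n$ this complexity is attained by Algorithm~\ref{alg:main}.
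\end{theorem}

Algorithm~\ref{alg:main} remains optimal within a factor $O(a)$ if $c\le n^a$ with $a\ge1$. The method that we use for $c>n$ encodes data in the magnitude of a vector. It is impractical, and serves only to complete the characterization.

The lower bound counts rounds for the worst compressor, and the dimension of its hard instances can be exponential in $R$. It does not exclude faster methods for a particular compressor or in low dimension. We leave the minimax complexity for $c<2$ open.

\subsection{Examples}

\subsubsection*{Random sparsification}
Keeping a uniformly random fraction $1/(1+\omega)$ of the coordinates, and rescaling, satisfies Assumption~\ref{a:comp}. By Theorem~\ref{thm:upper}, the uncompressed complexity $O(\frac1\rho\ln\frac1\eps)$ is preserved for all $\omega\le\min\{1/\rho,\sqrt n/c\}$. For instance, let $c=2$, $\omega=\sqrt n$ and $\rho\le1/\sqrt n$. Our factor is of order $1/\rho$, that of \eqref{eq:old} is $1/(\sqrt n\rho^2)$, and that of MASHA1 is $n^{1/4}/\rho$.

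\subsubsection*{Linear systems with large local terms}
Let $\cT_i(x)=A_ix+a_i$, where $\norm{\frac1n\sum_iA_i}^2\le1-\rho$ but $\norm{A_i}$ is as large as $n$. For $\omega\ge1$, the three earlier bounds in Table~\ref{tab} are at least of order $\omega\sqrt n/\rho$. Ours is of order $\omega\ln(n)/\rho$, and Theorem~\ref{thm:lower} shows that the logarithm is necessary.

\subsubsection*{Partial participation}
Suppose that each upload arrives independently with probability $p\le\frac12$. After rescaling, this is the erasure compressor with $\omega=1/p-1$. In the range of Theorem~\ref{thm:minimax}, the optimal number of rounds is
\[\Theta\left(\left(\frac1p+\frac1\rho+\frac1{p\rho}\ln\Big(1+\frac{\min\{c,n\}}{\sqrt n}\Big)\right)\ln\frac1\eps\right).\]

\begin{thebibliography}{99}
\small
\bibitem{am} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352, 2021.
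\bibitem{as} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{omasha} A.~Beznosikov and A.~Gasnikov. Compression and data similarity: combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446, 2022.
\bibitem{sgda} A.~Beznosikov, E.~Gorbunov, H.~Berard and N.~Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. arXiv:2202.07262, 2022.
\bibitem{masha} A.~Beznosikov, P.~Richt\'arik, M.~Diskin, M.~Ryabinin and A.~Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. \emph{NeurIPS}, 2022. arXiv:2110.03313.
\bibitem{cjst} Y.~Carmon, Y.~Jin, A.~Sidford and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
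\bibitem{source} S.~Chraibi, A.~Khaled, D.~Kovalev, P.~Richt\'arik, A.~Salim and M.~Tak\'a\v{c}. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
\bibitem{he0} Y.~He, X.~Huang, Y.~Chen, W.~Yin and K.~Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
\bibitem{he} Y.~He, X.~Huang and K.~Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023.
\bibitem{huang} X.~Huang, Y.~Chen, W.~Yin and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
\bibitem{gdci} A.~Khaled and P.~Richt\'arik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
\bibitem{li} F.~Li, L.~Xu, X.~Yi, G.~Wen, Y.~Shi and T.~Yang. Distributed seeking for fixed points of biased stochastic operators: a communication-efficient approach. arXiv:2605.07633, 2026.
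\bibitem{diana} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c} and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
\bibitem{peng} Y.~Peng, Z.~Tang and W.~Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{shift} E.~Shulgin and P.~Richt\'arik. Shifted compression framework: generalizations and improvements. \emph{UAI}, 2022. arXiv:2206.10452.
\bibitem{zhou} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Basic Facts}

We use freely the bias--variance decomposition, the additivity of variance for independent vectors, and $\sqn{u+v}\le2\sqn u+2\sqn v$. If $0<a\le1$ and $C\ge0$, the recursion $r_{k+1}\le(1-a)r_k+C$ implies $r_k\le(1-a)^kr_0+C/a$. For all vectors $u,f$ and all $\eta\in\R$,
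\begin{equation}\label{eq:km}
\sqn u+2\eta\ev{u,f}+\eta\sqn f=(1-\eta)\sqn u+\eta\sqn{u+f}.
\end{equation}
Assumption~\ref{a:comp} gives $\E\sqn{\cC(f)}\le(1+\omega)\sqn f$. So, with $\alpha=1/(1+\omega)$, identity \eqref{eq:km} yields
\begin{equation}\label{eq:ckm}
\E\sqn{u+\alpha\,\cC(f)}\le(1-\alpha)\sqn u+\alpha\sqn{u+f}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Apply \eqref{eq:ckm} with $u=x^k-x^\star$ and $f=\cT(x^k,s^k)-x^k$. Assumption~\ref{a:contr} then gives $\E\sqn{x^{k+1}-x^\star}\le(1-\alpha\rho)\E\sqn{x^k-x^\star}+\alpha B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $q=1-\alpha=e^{-\lambda}$. Unbiasedness gives $\E[x-v^M]=q^Mx$, so $\cC_M$ is unbiased. Inequality \eqref{eq:ckm} with $u=-f=v^j-x$ gives $\E\sqn{x-v^M}\le q^M\sqn x$. The variance of $v^M$ is therefore at most $(q^M-q^{2M})\sqn x$. Divide by $(1-q^M)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

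The choice of $M$ gives $\omega_M\le1/(8+\chi^2)$. If $\chi<1$, then $\eta L\chi\le\frac1{100}$ and $\omega\le1/\lambda\le L$. In both cases of \eqref{eq:par} it follows that
\begin{equation}\label{eq:cond}
\omega_M\le\tfrac18,\qquad \tau\chi^2\le\tfrac18,\qquad \eta\rho\le\tfrac1{8L},\qquad
\eta\chi^2+(1+\omega)\eta^2\chi^2\le\tfrac1{4L}\ \text{ if }L\ge2.
\end{equation}

Let $\beta=L/b\le1$ and
\[V(x)\eqdef\E\sqn{\cT(x,s)-\cT(x)}=\frac1{n^2}\sum_{i=1}^n\E\sqn{\cT_i(x,s_i)-\cT_i(x)}.\]
The left side of Assumption~\ref{a:contr} equals $\sqn{\cT(x)-x^\star}+V(x)$. Combining that assumption, with weight $\beta$, and the definition of $B_0$, with weight $1-\beta$, we get
\begin{equation}\label{eq:mix}
\sqn{\cT(x)-x^\star}\le(1-\rho)\sqn{x-x^\star}+\bar B-\beta V(x).
\end{equation}
Assumption~\ref{a:lip} implies
\begin{equation}\label{eq:V}
V(x)\le2V(z)+2\chi^2\sqn{z-x}.
\end{equation}

Fix an epoch $k$ and condition on everything that precedes it. Write $x=x^k$ and
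\begin{gather*}
r=\sqn{x-x^\star},\qquad r_t=\E\sqn{z^t-x^\star},\qquad \Delta_t=\E\sqn{z^t-x},\\
G^k=\frac1{n^2}\sum_i\sqn{h_i^k-\cT_i(x^k)},\qquad H=\frac1{n^2}\sum_i\E\sqn{h_i^{k+1}-\cT_i(x)},\qquad e=\frac1n\sum_ih_i^{k+1}-\cT(x).
\end{gather*}
Thus $r_0=r$ and $\Delta_0=0$.

\begin{lemma}\label{lem:shift}
We have $\E e=0$ and $\E\sqn e=H\le\omega_MG^k+\frac9{8b}V(x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rep}, the vectors $h_i^{k+1}-\cT_i(x)$ are centered. They are also independent, which proves both equalities. Conditioning first on $u_i$,
\begin{align*}
\E\sqn{h_i^{k+1}-\cT_i(x)}&\le\omega_M\E\sqn{u_i-h_i^k}+\E\sqn{u_i-\cT_i(x)}\\
&=\omega_M\sqn{h_i^k-\cT_i(x)}+(1+\omega_M)\E\sqn{u_i-\cT_i(x)}.
\end{align*}
Sum over $i$, divide by $n^2$, and use $\omega_M\le\frac18$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $\Gamma\eqdef\eta\bar B-\frac{\eta\rho}2r-\frac{\eta\beta}2V(x)+10L\eta^2H$. Then
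\[\E\sqn{x^{k+1}-x^\star}+\frac14\E\sqn{x^{k+1}-x}\le r+\frac{L+1}4\,\Gamma.\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation conditional on everything before inner step $t$. Put $z=z^t$ and $f=\cT(z)-z$. Under $\E_t$, the vectors $\delta_i^t$ are independent, with means $\cT_i(z)-\cT_i(x)$ and second moments at most $(1+\omega)c_i^2\sqn{z-x}$. Hence
\[\E_t\sqn{y^t-x^\star}\le\sqn{z-x^\star+\eta f+\eta e}+(1+\omega)\eta^2\chi^2\sqn{z-x}.\]
Since $\eta^2\sqn{f+e}\le\eta\sqn f+2\eta^2\sqn e$, identity \eqref{eq:km} and inequality \eqref{eq:mix} bound the first term on the right by
\[(1-\eta\rho)\sqn{z-x^\star}+\eta\bar B-\eta\beta V(z)+2\eta\ev{e,z-x^\star}+2\eta^2\sqn e.\]
We move three of these terms to the anchor $x$, using \eqref{eq:V} for the second:
\begin{align*}
-\eta\rho\sqn{z-x^\star}&\le-\tfrac{\eta\rho}2r+\eta\rho\sqn{z-x},\\
-\eta\beta V(z)&\le-\tfrac{\eta\beta}2V(x)+\eta\chi^2\sqn{z-x},\\
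2\eta\ev{e,z-x^\star}&\le2\eta\ev{e,x-x^\star}+\tfrac1{8L}\sqn{z-x}+8L\eta^2\sqn e.
\end{align*}
The term $\ev{e,x-x^\star}$ has mean zero. If $L\ge2$, the total coefficient of $\sqn{z-x}$ is at most $\frac1{2L}$ by \eqref{eq:cond}. If $L=1$, then $t=0$ and $z=x$. In either case
\begin{equation}\label{eq:y}
\E\sqn{y^t-x^\star}\le r_t+\frac{\Delta_t}{2L}+\Gamma.
\end{equation}

The point $z^{t+1}$ is the barycenter of $y^t$ and $x$ with weights $L-t$ and $1$. Therefore
\[(L-t)\sqn{y^t-x^\star}+r=(L-t+1)\sqn{z^{t+1}-x^\star}+(L-t)\sqn{y^t-z^{t+1}}+\sqn{x-z^{t+1}}.\]
Dropping the middle term on the right and using \eqref{eq:y},
\[(L-t+1)r_{t+1}+\Delta_{t+1}\le r+(L-t)r_t+\tfrac12\Delta_t+(L-t)\Gamma.\]
Summing over $t=0,\dots,L-1$ gives
\[2\sum_{t=1}^Lr_t+\frac12\sum_{t=1}^L\Delta_t\le2Lr+\frac{L(L+1)}2\Gamma.\]
Divide by $2L$ and apply Jensen's inequality to $x^{k+1}=\frac1L\sum_{t=1}^Lz^t$.
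\end{proof}

We can now prove the theorem. Each $\cT_i$ is $c_i$-Lipschitz, so
\[\tau\E G^{k+1}\le2\tau H+2\tau\chi^2\E\sqn{x^{k+1}-x}\overset{\eqref{eq:cond}}\le5\eta^2L^2H+\frac14\E\sqn{x^{k+1}-x}.\]
Add this to Lemma~\ref{lem:inner} and put $a=(L+1)\eta\rho/8$. Since $L+1\le2L$,
\[\E\Psi^{k+1}\le(1-a)r+\frac{2a\bar B}\rho-\frac{L\eta\beta}8V(x)+10\eta^2L^2H.\]
By Lemma~\ref{lem:shift}, the last term is at most $\frac\tau2G^k+\frac{45}4\eta^2L\beta V(x)$. The terms in $V(x)$ have a nonpositive sum because $\eta\le\frac1{90}$. As $a\le\frac12$, we obtain $\E\Psi^{k+1}\le(1-a)\Psi^k+2a\bar B/\rho$, and \eqref{eq:rate} follows.

It suffices to run $\lceil a^{-1}\ln\frac1\eps\rceil$ epochs of $M+L$ rounds each. If $\chi\ge1$, then $9+\chi^2\le(1+\chi)^4$, and so
\[\frac{M+L}a\le\frac{400}\rho\left(2+\frac{4\ln(1+\chi)}\lambda\right)=O(K(c)).\]
If $\chi<1$, then $M\le1+3/\lambda\le4+3\omega$ and $\chi\le2\ln(1+\chi)$, and so
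\[\frac{M+L}a\le\frac{16}{\eta\rho}\le1600\left(\frac1\rho+M+\frac{M\chi}\rho\right)=O(K(c)).\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first build a family of affine problems and bound the distance from the solution to the subspace generated by a given sequence of nodes. A random rotation transfers this bound to arbitrary methods. We then choose the parameters.

\subsection{The hard problems}

Let $y_1,\dots,y_n$ be vectors in a Euclidean space $Y$ whose mean $\bar y$ has norm one. Call a set $I$ of nodes \emph{weak} if
\[\dist\big(\bar y,\spn\{y_i:i\in I\}\big)^2\ge\tfrac12.\]
Let $\theta$ satisfy
\begin{equation}\label{eq:theta}
\rho\le\theta\le1,\qquad 1-\theta+\theta\max_i\norm{y_i}\le c,
\end{equation}
and put $\gamma=1-\frac{2\rho}{3\theta}\in[\frac13,1)$.

Consider the orthogonal sum $\cF=\bigoplus_{j=0}^mY^{\otimes j}$, known as the truncated Fock space. Its summand $Y^{\otimes0}$ is spanned by a unit vector $\mathbf 1$. For $y\in Y$, let $S_y$ send $v\in Y^{\otimes j}$ to $v\otimes y$ if $j<m$, and to $0$ if $j=m$. The operator $S_y$ is linear in $y$, and $\norm{S_y}\le\norm y$. Define
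\[A_i=(1-\theta)I+\theta\gamma S_{y_i},\qquad p^\star=\sqrt{1-\gamma^2}\sum_{j=0}^m\gamma^j\bar y^{\otimes j}.\]
Then $\norm{A_i}\le c$ and $\norm{p^\star}\le1$. The mean $\bar A$ of the $A_i$ satisfies
\[\norm{\bar A}\le1-\theta+\theta\gamma=1-\tfrac{2\rho}3\le\sqrt{1-\rho},\qquad \bar Ap^\star+\theta\sqrt{1-\gamma^2}\,\mathbf 1=p^\star.\]

Fix a unit vector $e\in\R^D$ and identify $\R^D\otimes\cF$ with $\R^d$. For an orthogonal $d\times d$ matrix $U$, set
\begin{equation}\label{eq:inst}
\widetilde\cT_i(x)=(I\otimes A_i)x+\theta\sqrt{1-\gamma^2}\,e\otimes\mathbf 1,\qquad \cT_i(x)=U\widetilde\cT_i(U^\top x).
\end{equation}
For every $U$, this problem belongs to the class in Theorem~\ref{thm:lower}, and its solution is $x^\star=U(e\otimes p^\star)$.

For a word $w=(i_1,\dots,i_j)$ whose letters are nodes, let $y_w=y_{i_1}\otimes\dots\otimes y_{i_j}$. We set $y_w=\mathbf 1$ if $w$ is empty, and $y_w=0$ if $j>m$.

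\begin{lemma}\label{lem:dist}
Let $I_1,\dots,I_J$ be weak sets. Let $W$ be the span of the $y_w$ over all concatenations $w=w_1\cdots w_J$, where $w_p$ is a possibly empty word with letters in $I_p$. Then $\dist(p^\star,W)^2\ge\frac12\gamma^{4J}$ for all sufficiently large $m$.
\end{lemma}

\begin{proof}
Write $\bar y=\alpha_p+\phi_p$, where $\alpha_p$ is the orthogonal projection of $\bar y$ onto $\spn\{y_i:i\in I_p\}$. Then $\sigma_p\eqdef\sqn{\phi_p}\ge\frac12$ and $\sqn{\alpha_p}=1-\sigma_p$. For integers $j_1,\dots,j_{J+1}\ge0$, consider the tensor
\[v=\alpha_1^{\otimes j_1}\otimes\phi_1\otimes\dots\otimes\alpha_J^{\otimes j_J}\otimes\phi_J\otimes\bar y^{\otimes j_{J+1}}\]
of order $|v|=J+\sum_pj_p$. We keep the nonzero tensors of order at most $m$. They have three properties.

\emph{They are pairwise orthogonal.} This is clear for different orders. For equal orders, let $p\le J$ be the first index at which the exponents differ. Then at some position one tensor has the factor $\phi_p$ and the other has $\alpha_p$.

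\emph{They are orthogonal to $W$.} Suppose $\ev{v,y_w}\ne0$ with $w=w_1\cdots w_J$. Let $w_{q_p}$ be the piece that contains the letter at the position of $\phi_p$. Then $1\le q_1\le\dots\le q_J\le J$. That letter is not in $I_p$, so $q_p\ne p$. Induction gives $q_p\ge p+1$, which is impossible for $p=J$.

\emph{They satisfy $\ev{v,\bar y^{\otimes|v|}}=\sqn v$.} This identity holds for each factor.

Bessel's inequality in $W^\perp$ now gives
\[\dist(p^\star,W)^2\ge\sum_v\frac{\ev{p^\star,v}^2}{\sqn v}=(1-\gamma^2)\sum_v\gamma^{2|v|}\sqn v.\]
As $m\to\infty$, the right side increases to a product of geometric series, namely
\[\prod_{p=1}^J\frac{\gamma^2\sigma_p}{1-\gamma^2(1-\sigma_p)}\ge\left(\frac{\gamma^2}{2-\gamma^2}\right)^J\ge\gamma^{4J}.\qedhere\]
\end{proof}

\subsection{Arbitrary methods}

\begin{lemma}\label{lem:rot}
Fix nodes $i_1,\dots,i_N$. Suppose that a deterministic procedure evaluates $\cT_{i_1}(x_1),\dots,\cT_{i_N}(x_N)$ and outputs $x_{N+1}$, where each $x_\nu$ is a measurable function of the earlier answers. Let $W_\nu$ be the span of the $y_w$ over all subsequences $w$ of $(i_1,\dots,i_\nu)$, including the empty one. If $U$ in \eqref{eq:inst} is Haar distributed and $D\ge2(N+1)\dim\cF$, then
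\[\E\sqn{x_{N+1}-x^\star}\ge\tfrac12\dist(p^\star,W_N)^2.\]
\end{lemma}

\begin{proof}
Put $\tilde x_\nu=U^\top x_\nu$ and $\tilde a_\nu=\widetilde\cT_{i_\nu}(\tilde x_\nu)$, so that the answer to query $\nu$ is $U\tilde a_\nu$. Let $Z_\nu$ be the span of $\tilde x_1,\tilde a_1,\dots,\tilde x_\nu,\tilde a_\nu$, with $Z_0=\{0\}$. At step $\nu$ we reveal first $U^\top x_\nu$ and then $U\tilde a_\nu$. Each time, $U^\top$ or $U$ is applied to a vector determined by what has already been revealed. By induction and the invariance of Haar measure, after step $\nu$ the matrix $U$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $Z_\nu$.

It follows that $\tilde x_\nu\in Z_{\nu-1}+\R u_\nu$, where $u_\nu$ is uniform on the unit sphere of $Z_{\nu-1}^\perp$ given the past. (If $\tilde x_\nu\in Z_{\nu-1}$, an event determined by the past, draw $u_\nu$ with auxiliary randomness.) Multiply $u_\nu$ by an independent chi-distributed variable with $\dim Z_{\nu-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $Z_{\nu-1}$. The result $g_\nu$ is a standard Gaussian vector in $\R^d$ given the past, including the earlier auxiliary variables. Hence $g_1,\dots,g_{N+1}$ are independent standard Gaussian vectors, and
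\begin{equation}\label{eq:gauss}
\tilde x_\nu\in Z_{\nu-1}+\R g_\nu,\qquad \nu=1,\dots,N+1.
\end{equation}

View each $g_\nu$ as a $D\times\dim\cF$ matrix. Let $P$ be the orthogonal projection of $\R^D$ onto the orthogonal complement of all their columns, and let $e'=Pe$. The columns span a rotation invariant random subspace of dimension at most $D/2$, so $\E\sqn{e'}\ge\frac12$.

The projection $\Pi=P\otimes I$ annihilates each $g_\nu$ and commutes with each $I\otimes A_i$. We claim that $\Pi Z_\nu\subseteq e'\otimes W_\nu$. This holds for $\nu=0$. If it holds for $\nu-1$, then \eqref{eq:gauss} gives $\Pi\tilde x_\nu\in e'\otimes W_{\nu-1}$, and therefore
\[\Pi\tilde a_\nu=(I\otimes A_{i_\nu})\Pi\tilde x_\nu+\theta\sqrt{1-\gamma^2}\,e'\otimes\mathbf 1\in e'\otimes W_\nu.\]
This proves the claim. One more use of \eqref{eq:gauss} gives $\Pi\tilde x_{N+1}\in e'\otimes W_N$. Consequently
\[\norm{x_{N+1}-x^\star}\ge\norm{\Pi\tilde x_{N+1}-e'\otimes p^\star}\ge\norm{e'}\dist(p^\star,W_N).\]
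Square this inequality and take expectations.
\end{proof}

Draw all the coins of the erasure compressor in advance. Say that a node is \emph{heard} in a round if its upload is not erased, which has probability $1-e^{-\lambda}$. The \emph{schedule} lists the heard nodes round by round, in increasing order within each round.

\begin{lemma}\label{lem:J}
Assume the hypotheses of Theorem~\ref{thm:lower} and \eqref{eq:theta}. Suppose that every schedule is cut into $J$ consecutive segments, each of which uses a weak set of nodes. The number $J$ may depend on the coins. Then
\[\E J\ge\frac\theta{16\rho}\ln\frac1\eps.\]
\end{lemma}

\begin{proof}
The coins have finitely many outcomes, so one value of $m$ is large enough for Lemma~\ref{lem:dist} in all of them. Take $D=2(nQR+1)\dim\cF$, and let $U$ be Haar distributed and independent of the coins and the seed. We may assume that every node makes exactly $Q$ evaluations in each round.

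Condition on the coins and the seed. An erased upload equals $0$ whatever the node has computed. We can therefore postpone the evaluations of each node until it is next heard, and discard those made after it is last heard. This changes neither the compressor outputs nor $\hat x$. The result is a procedure as in Lemma~\ref{lem:rot}, with $N\le nQR$, whose sequence of nodes is the schedule with each entry repeated some number of times. Every subsequence of it has the form $w_1\cdots w_J$ of Lemma~\ref{lem:dist}, so $W_N\subseteq W$.

By the two lemmas, the conditional mean squared error is at least $\frac14\gamma^{4J}$. The method has error at most $\eps$ for every $U$, so Jensen's inequality gives $\eps\ge\frac14\gamma^{4\E J}$. To conclude, use $\ln\frac1\gamma\le\frac{1-\gamma}\gamma\le\frac{2\rho}\theta$, and $\ln\frac1{4\eps}\ge\frac12\ln\frac1\eps$, which holds since $\eps\le\frac1{16}$.
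\end{proof}

\subsection{The three terms of the bound}

Write $\bar\chi=\min\{c,n\}/\sqrt n$.

\paragraph{The term $\omega$.} In dimension one, let the $\cT_i$ be constant maps whose values are independent uniform signs. Then $x^\star$ is the mean of the signs. Given the coins, the signs of the nodes that are never heard are independent of $\hat x$ and of the other signs. The expected number of such nodes is $ne^{-\lambda R}$, so $\eps\ge e^{-\lambda R}/n$. Since $\eps\le n^{-2}$,
\begin{equation}\label{eq:lb1}
\lambda R\ge\tfrac12\ln\tfrac1\eps\ge\ln n.
\end{equation}
In particular, $\omega\ln\frac1\eps\le2R$.

\paragraph{The term $1/\rho$.} Let group $1$ consist of the first $n_1=\lfloor n/2\rfloor$ nodes, and group $2$ of the remaining $n_2$ nodes. For orthonormal $e_1,e_2$, set $y_i=\frac n{\sqrt2\,n_a}e_a$ if $i$ is in group $a$. Then $\bar y=(e_1+e_2)/\sqrt2$, both groups are weak, and $\norm{y_i}\le3$. So $\theta=\frac12$ satisfies \eqref{eq:theta}. Every schedule splits into $J=2R$ possibly empty weak segments, and Lemma~\ref{lem:J} gives
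\begin{equation}\label{eq:lb2}
\frac1\rho\ln\frac1\eps\le64R.
\end{equation}

\paragraph{The logarithmic term.} Let $\ell$ be an integer with $1\le\ell\le n/2$, and let $k=n-\ell$. For orthonormal $e_0,\dots,e_n$ and $\bar e=\frac1n\sum_{i=1}^ne_i$, set
\[y_i=e_0+\sqrt{nk/\ell}\,(e_i-\bar e).\]
Then $\bar y=e_0$ and $\sqn{y_i}\le1+nk/\ell\le n^2/\ell$. Let $|I|=k$, and let $\bar y_I$ be the mean of the $y_i$ over $I$. For $i\in I$ we have
\[\ev{y_i,\bar y_I}=\sqn{\bar y_I}=1+\frac{nk}\ell\left(\frac1k-\frac1n\right)=2,\qquad\ev{y_i,e_0}=1.\]
The projection of $e_0$ onto $\spn\{y_i:i\in I\}$ is thus $\bar y_I/2$, whose squared norm is $\frac12$. Hence every set of at most $k$ nodes is weak.

Divide the rounds into consecutive phases. A node is \emph{silent} if it has not yet been heard in the current phase. A phase ends with the first round after which at most $\ell$ nodes are silent. Let $N_{\rm ph}$ be the number of phases completed in $R$ rounds. Each completed phase splits into three weak segments: one for all rounds except the last, and two for the last round, since $k\ge\lceil n/2\rceil$. An unfinished phase is one weak segment. So we can take $J\le3N_{\rm ph}+1$.

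If a round starts with $j$ silent nodes, the number $X$ that stay silent is binomial with parameters $j$ and $e^{-\lambda}$. Give this round the nonnegative score $\ln\frac{j+1}{X+1}$. We have
\[\E\frac{j+1}{X+1}=e^\lambda\left(1-(1-e^{-\lambda})^{j+1}\right)\le e^\lambda,\]
so the expected score of a round is at most $\lambda$, by Jensen's inequality. The scores in a completed phase add up to at least
\[\ln\frac{n+1}{\ell+1}\ge h\eqdef\frac12\ln\frac n\ell,\]
where we used $\sqrt n+1/\sqrt n\ge\sqrt\ell+1/\sqrt\ell$. Therefore $\E N_{\rm ph}\le\lambda R/h$. By \eqref{eq:lb1} we also have $\lambda R/h\ge1$, so $\E J\le4\lambda R/h$. Lemma~\ref{lem:J} now shows that, whenever \eqref{eq:theta} holds,
\begin{equation}\label{eq:master}
\frac{\theta h}{\lambda\rho}\ln\frac1\eps\le64R.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\bar\chi\ge2$, take $\ell=\lfloor n/\bar\chi^2\rfloor\in[1,n/4]$ and $\theta=\frac12$. Since $\ell\ge n/(2\bar\chi^2)$, we have $\norm{y_i}\le\sqrt2\,c$, and \eqref{eq:theta} holds because $c\ge2$. Here $\theta h\ge\frac12\ln\bar\chi\ge\frac14\ln(1+\bar\chi)$.
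\item If $4\rho\le\bar\chi<2$, take $\ell=\lfloor n/2\rfloor\ge n/3$ and $\theta=\bar\chi/4$. Then $\theta\norm{y_i}\le\theta\sqrt{3n}\le c/2$, so \eqref{eq:theta} holds. Here $h\ge\frac13$, so $\theta h\ge\frac1{12}\ln(1+\bar\chi)$.
\item If $\bar\chi<4\rho$, then $\ln(1+\bar\chi)/(\lambda\rho)\le4/\lambda$, and we use \eqref{eq:lb1} in place of \eqref{eq:master}.
\end{itemize}
In every case,
\[\frac{\ln(1+\bar\chi)}{\lambda\rho}\ln\frac1\eps\le768R.\]
Adding the bounds for the three terms gives $K(\min\{c,n\})\ln\frac1\eps\le834R$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

The lower bound is Theorem~\ref{thm:lower}. For $c\le n$, run Algorithm~\ref{alg:main} from $x^0=h_i^0=0$. Then $\Psi^0\le1+\tau\chi^2\le\frac98$, and Theorem~\ref{thm:upper} gives the upper bound. For $c>n$ we give a method that uses $O(K(n)\ln\frac1\eps)$ rounds.

Let $u\ne0$, $X=\norm{\cC(u)}/\norm u$ and $\Lambda>1$. Call the compression a \emph{hit} if $1/\Lambda<X<\Lambda$. We have $\E X\ge1$ and $\E X^2\le1+\omega$. The Cauchy--Schwarz inequality gives $1\le1/\Lambda+\sqrt{(1+\omega)\Pr(X>1/\Lambda)}$. Together with Markov's inequality, this yields
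\[\Pr(\text{hit})\ge\frac{(1-1/\Lambda)^2}{1+\omega}-\frac{1+\omega}{\Lambda^2}.\]
The right side tends to $1-e^{-\lambda}$ as $\Lambda\to\infty$. Fix $\Lambda$, depending only on $\omega$, for which it is at least $1-e^{-\lambda/2}$.

Fix an enumeration of $\mathbb Q^d$, and let $m=\lceil2\ln(4n)/\lambda\rceil$ and $\zeta^2=\rho^2\eps/24$. Starting from $x=0$, repeat the following block of $2m$ rounds.
\begin{enumerate}
\item Node $i$ finds the first index $j_i$ of a rational vector within distance $\zeta$ of $\cT_i(x)$.
\item During the first $m$ rounds, it compresses a vector of norm $\Lambda^{2j_i}$ until it sees a hit, and compresses $0$ afterwards.
\item During the last $m$ rounds, it compresses a unit vector if it saw a hit in step 2, and $0$ otherwise.
\end{enumerate}
Assumption~\ref{a:comp} forces $\cC(0)=0$. So a nonzero output in step 3 tells the master that the node's last nonzero output in step 2 was a hit. The norm of that output lies in $(\Lambda^{2j_i-1},\Lambda^{2j_i+1})$, which determines $j_i$. If this happens for all nodes, the master replaces $x$ by the mean $x^+$ of the decoded vectors. Otherwise it sets $x^+=x$.

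A block fails with probability at most $2ne^{-\lambda m/2}\le\frac12$. After a successful block,
\[\sqn{x^+-x^\star}\le\big(\sqrt{1-\rho}\,\norm{x-x^\star}+\zeta\big)^2\le\left(1-\frac\rho2\right)\sqn{x-x^\star}+\frac{3\zeta^2}\rho.\]
Hence $\E\sqn{x^+-x^\star}\le(1-\rho/4)\sqn{x-x^\star}+3\zeta^2/\rho$. After $\lceil\frac4\rho\ln\frac2\eps\rceil$ blocks, the mean squared error is at most $\eps/2+12\zeta^2/\rho^2=\eps$. Since $\ln(4n)\le3\ln(1+\sqrt n)$, the total number of rounds is $O(K(n)\ln\frac1\eps)$. \qed

\end{document}
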